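# A short proof of the local convergence theorems for primal-dual interior point methods based on the shifted barrier KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the three local convergence theorems of Yabe and Yamashita for primal-dual interior point methods based on the shifted barrier KKT conditions. As in their work, the solution satisfies regularity, strict complementarity and second order sufficiency, the second derivatives are Lipschitz continuous there, and the parameters are controlled by the KKT residual. The theorems give q-quadratic convergence of the Newton method, q-linear convergence of quasi-Newton methods under bounded deterioration, and a Dennis-Moré characterization of q-superlinear convergence. We derive all three from one error estimate. In the characterization, the hypothesis of linear convergence is weakened to convergence.

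*AMS Mathematics Subject Classification.* 90C30, 90C51, 90C53.

*Key words and phrases.* Nonlinear optimization, primal-dual interior point method, step size estimate, Dennis-Moré condition.

## §1. Introduction

This paper is concerned with the problem

$$
\text{minimize } f(x),\ x\in\mathbf R^n,\qquad \text{subject to } g(x)=0,\ h(x)\ge 0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^l$ are of class $C^2$. Let $s$ be the slack vector of the inequalities, let $w=(x,y,z,s)$, and let $L(w)=f(x)-y^Tg(x)-z^Th(x)$. We write $A(x)$ and $B(x)$ for the Jacobian matrices of $g$ and $h$, and put $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. Define

$$
r_0(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ h(x)-s\\ SZe\end{pmatrix},\qquad
r_2(w;\mu,\sigma,\rho)=r_0(w)+\begin{pmatrix}0\\ \sigma y\\ \rho z\\ -\mu e\end{pmatrix}. \tag{1.2}
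$$

The Karush-Kuhn-Tucker (KKT) conditions of (1.1) are $r_0(w)=0$, $s\ge0$, $z\ge0$. The shifted barrier KKT conditions are $r_2(w;\mu,\sigma,\rho)=0$, $s>0$, $z>0$. For positive parameters they describe the stationary points of a quadratic barrier penalty function; see Fiacco and McCormick [5] and Forsgren and Gill [6].

For the unshifted case $\sigma=\rho=0$, rates of convergence were obtained by El-Bakry, Tapia, Tsuchiya and Zhang [4], Martinez, Parada and Tapia [8], and Yamashita and Yabe [10]. Later local analyses include those of Armand and Benoist [1] and, on manifolds, Lai and Yoshise [7]. For the shifted case, Yabe and Yamashita [9] proved three theorems under assumptions (A1)–(A4) below and suitable conditions on the parameters. These give local quadratic convergence of the Newton method, local linear convergence under bounded deterioration, and a characterization of superlinear convergence.

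The proof in [9] builds on [10]. It uses four componentwise estimates of the search direction, according to whether a constraint is active. These bound the step size when the direction is small, and the direction is shown to be small by bounding the inverse of the coefficient matrix. Each theorem then has its own error expansion. Two further steps are taken from Broyden, Dennis and Moré [2] and Dennis and Moré [3].

Our purpose is to prove the same theorems more simply. We look only at the component that blocks the step, and we bound the step size in terms of the *actual displacement* $w_{k+1}-w_k$. This bound holds for every Hessian approximation and for directions of any length. The componentwise estimates, the bound on the inverse and the bound on the direction then become unnecessary. One error estimate remains, and each theorem follows from it in a few lines. No result of the cited papers is used without proof.

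Section 2 recalls the algorithm, and Section 3 proves the error estimate. Sections 4 and 5 apply it to the Newton and quasi-Newton methods, respectively. Section 6 contains some final remarks.

In what follows, $\|\cdot\|$ is the $l_2$ norm of a vector or a matrix, and $\|\cdot\|_M$ is an arbitrary fixed matrix norm. A point $w$ is called interior if $s>0$ and $z>0$.

## §2. The primal-dual interior point algorithm

The method of [9] is the following. We also admit zero values of $\mu_k,\sigma_k,\rho_k$, so the unshifted iteration is included.

**Algorithm IP.** Start from an interior point $w_0$. For $k=0,1,2,\dots$, perform the following steps.

**(1)** Select $\mu_k,\sigma_k,\rho_k\ge0$, $\gamma_k\in(0,1)$ and an $n\times n$ matrix $G_k$.

**(2)** Find a solution $\Delta w_k=(\Delta x_k,\Delta y_k,\Delta z_k,\Delta s_k)$ of

$$
J_k\Delta w_k=-r_2(w_k;\mu_k,\sigma_k,\rho_k), \tag{2.1}
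$$

where

$$
J_k=\begin{pmatrix}G_k&-A(x_k)^T&-B(x_k)^T&0\\ A(x_k)&\sigma_kI&0&0\\ B(x_k)&0&\rho_kI&-I\\ 0&0&S_k&Z_k\end{pmatrix}. \tag{2.2}
$$

**(3)** With the convention $\min\emptyset=+\infty$, set

$$
\alpha_k=\min\left\{1,\ \gamma_k\min_{(\Delta s_k)_i<0}\frac{(s_k)_i}{-(\Delta s_k)_i},\ \gamma_k\min_{(\Delta z_k)_i<0}\frac{(z_k)_i}{-(\Delta z_k)_i}\right\}. \tag{2.3}
$$

**(4)** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

The choice $G_k=\nabla_x^2L(w_k)$ gives the Newton interior point method, and an approximation of this matrix gives a quasi-Newton interior point method. By (2.3), $0<\alpha_k\le1$ and all iterates are interior. The iteration stops if $r_0(w_k)=0$, which is possible only when $l=0$. We may therefore suppose that no iterate is a KKT point.

## §3. Basic estimates

Fix a KKT point $w^*=(x^*,y^*,z^*,s^*)$, and put

$$
I^*=\{i\mid h_i(x^*)=0\}=\{i\mid s_i^*=0\},\qquad H=\nabla_x^2L(w^*),\qquad K=r_0'(w^*).
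$$

Thus $K$ is the matrix (2.2) at $w^*$, with $H$ in place of $G_k$ and with zero shifts. Our assumptions are those of [9].

**(A1)** The second derivatives of $f$, $g$ and $h$ at $x$ differ from those at $x^*$ by $O(\|x-x^*\|)$ as $x\to x^*$.

**(A2)** The gradients $\nabla g_i(x^*)$ $(1\le i\le m)$ and $\nabla h_i(x^*)$ $(i\in I^*)$ are linearly independent.

**(A3)** $z_i^*>0$ for every $i\in I^*$.

**(A4)** $v^THv>0$ for every $v\ne0$ orthogonal to all the gradients in (A2).

The first lemma is classical (see [4], [5] and [9]). We include the usual proof.

**Lemma 1.** *If* (A2)–(A4) *hold, then $K$ is nonsingular.*

*Proof.* Let $Kv=0$ with $v=(v_x,v_y,v_z,v_s)$. The last block row reads $s_i^*(v_z)_i+z_i^*(v_s)_i=0$. Hence $(v_s)_i=0$ for $i\in I^*$ and $(v_z)_i=0$ for $i\notin I^*$. The middle rows give $A(x^*)v_x=0$ and $B(x^*)v_x=v_s$, so $v_x$ is orthogonal to the gradients in (A2). The first row gives $v_x^THv_x=v_z^Tv_s=0$. By (A4), $v_x=0$, and so $v_s=0$. The first row is now $A(x^*)^Tv_y+B(x^*)^Tv_z=0$, and (A2) yields $v_y=0$ and $v_z=0$. □

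Assume (A1)–(A4) for the rest of this section. By (A1) and integration along the segment from $w^*$ to $w$, we have near $w^*$

$$
r_0'(w)=K+O(\|w-w^*\|),\qquad r_0(w)=K(w-w^*)+O(\|w-w^*\|^2). \tag{3.1}
$$

By Lemma 1 and (A3), we can fix a ball $U$ centered at $w^*$, of radius at most $1$, and a constant $\kappa>0$ such that (3.1) holds on $U$ and

$$
\kappa^{-1}\|w-w^*\|\le\|r_0(w)\|\le\kappa\|w-w^*\|,\qquad \max\{s_i,z_i\}\ge\kappa^{-1}\quad(1\le i\le l) \tag{3.2}
$$

for all $w\in U$. We use the abbreviations

$$
d_k=w_k-w^*,\qquad p_k=w_{k+1}-w_k=d_{k+1}-d_k,
$$

$$
\theta_k=\mu_k+\sigma_k+\rho_k,\qquad E_k=\operatorname{diag}(G_k-H,0,0,0).
$$

The next lemma replaces Lemmas 2–4 of [9] as the source of the step size bound. Bounds of this type with $\|\Delta w_k\|$ in place of $\|p_k\|$ are known for small $\Delta w_k$; see [10] and [9, Lemma 3]. Here nothing is assumed about $\Delta w_k$ or $G_k$.

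**Lemma 2.** *If $w_k\in U$, then every step of Algorithm IP from $w_k$ satisfies*

$$
0\le1-\alpha_k\le1-\gamma_k+\kappa\|p_k\|. \tag{3.3}
$$

*Proof.* We omit the subscript $k$ and may assume that $\alpha<\gamma$. Then the minimum in (2.3) is attained at a component of $s$ or $z$. The last block row of (2.1) gives

$$
z_i\Delta s_i+s_i\Delta z_i\ge-s_iz_i\qquad(1\le i\le l),
$$

which is symmetric in $s$ and $z$. So we may suppose that $\alpha\Delta s_i=-\gamma s_i$ for some $i$. This equation, and the inequality above multiplied by $\alpha/s_i$, give respectively

$$
(\gamma-\alpha)s_i\le-\alpha\Delta s_i\le\|p\|,\qquad(\gamma-\alpha)z_i\le\alpha\Delta z_i\le\|p\|.
$$

Since $\max\{s_i,z_i\}\ge\kappa^{-1}$, we obtain $\gamma-\alpha\le\kappa\|p\|$. □

We can now prove the error estimate. As in [3], the iteration is compared with the fixed matrix $K$.

**Lemma 3.** *There is a constant $C>0$, independent of the iterates, the parameters and $G_k$, with the following properties. Let $w_k\in U$, and put*

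$$
t_k=\|d_k\|+\frac{\theta_k}{\|d_k\|},\qquad q_k=C\bigl(t_k+\|G_k-H\|_M\bigr).
$$

*Every step of Algorithm IP from $w_k$ satisfies*

$$
\|d_{k+1}+K^{-1}E_kp_k\|\le(1-\gamma_k)\|d_k\|+Ct_k\bigl(\|d_k\|+\|d_{k+1}\|\bigr). \tag{3.4}
$$

*If $q_k<1$, then $J_k$ is nonsingular and*

$$
\|d_{k+1}\|\le\frac{1-\gamma_k+q_k}{1-q_k}\,\|d_k\|. \tag{3.5}
$$

*Proof.* The matrix $J_k-K-E_k$ is obtained from $r_0'(w_k)-K$ by setting its upper left block to zero and adding $\operatorname{diag}(0,\sigma_kI,\rho_kI,0)$. Since $U$ is bounded and $\|d_k\|\le1$, it follows from (1.2) and (3.1) that

$$
J_k=K+E_k+O(t_k),\qquad r_2(w_k;\mu_k,\sigma_k,\rho_k)=Kd_k+O(t_k\|d_k\|). \tag{3.6}
$$

Substitute these into $J_kp_k=-\alpha_kr_2(w_k;\mu_k,\sigma_k,\rho_k)$, multiply by $K^{-1}$, and add $d_k$ to both sides. The result is

$$
d_{k+1}+K^{-1}E_kp_k=(1-\alpha_k)d_k+O\bigl(t_k(\|d_k\|+\|p_k\|)\bigr).
$$

By Lemma 2, the first term on the right has norm at most $(1-\gamma_k)\|d_k\|+\kappa t_k\|p_k\|$. As $\|p_k\|\le\|d_k\|+\|d_{k+1}\|$, this proves (3.4).

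By (3.6) and the equivalence of norms, we may enlarge $C$ so that $\|K^{-1}E_k\|\le C\|G_k-H\|_M$ and $\|K^{-1}J_k-I\|\le q_k$. If $q_k<1$, then $J_k$ is nonsingular, and (3.4) gives

$$
\|d_{k+1}\|\le(1-\gamma_k)\|d_k\|+q_k\bigl(\|d_k\|+\|d_{k+1}\|\bigr),
$$

which is (3.5). □

## §4. Quadratic convergence of the Newton interior point method

The following is Theorem 1 of [9], with the constant in the parameter conditions written out.

**Theorem 1.** *Assume* (A1)–(A4). *Let $G_k=\nabla_x^2L(w_k)$, and let the parameters satisfy*

$$
\mu_k,\ \sigma_k,\ \rho_k\le c\|r_0(w_k)\|^2,\qquad1-\gamma_k\le c\|r_0(w_k)\|
$$

*for a fixed $c>0$. Then there is $\varepsilon>0$ such that, from every interior point $w_0$ with $\|w_0-w^*\|<\varepsilon$, Algorithm IP is well defined and $\{w_k\}$ converges q-quadratically to $w^*$.*

*Proof.* By (3.1) and (3.2), there is $c_1>0$ such that $q_k\le c_1\|d_k\|$ and $1-\gamma_k\le c_1\|d_k\|$ whenever $w_k\in U$. Choose $\varepsilon>0$ smaller than both $1/(6c_1)$ and the radius of $U$. If $\|d_k\|<\varepsilon$, then $q_k\le1/6$. By Lemma 3, $J_k$ is nonsingular and

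$$
\|d_{k+1}\|\le3c_1\|d_k\|^2\le\tfrac12\|d_k\|.
$$

The theorem follows by induction. □

## §5. Linear and superlinear convergence of the quasi-Newton interior point method

We turn to Theorem 2 of [9]. The summation argument of Broyden, Dennis and Moré [2] is used here in the form of a single nonincreasing quantity.

**Theorem 2.** *Assume* (A1)–(A4). *Let the parameters satisfy*

$$
\mu_k,\ \sigma_k,\ \rho_k\le c\|r_0(w_k)\|^{1+\tau},\qquad\hat\gamma\le\gamma_k<1
$$

*for fixed $c,\tau>0$ and $\hat\gamma\in(0,1)$. Suppose that, for fixed $\beta_1,\beta_2>0$,*

$$
\|G_{k+1}-H\|_M\le(1+\beta_1\psi_k)\|G_k-H\|_M+\beta_2\psi_k, \tag{5.1}
$$

*where $\psi_k=\max\{\|d_k\|,\|d_{k+1}\|\}$. Then for every $\nu\in(1-\hat\gamma,1)$ there are $\varepsilon,\delta>0$ with the following property. If $w_0$ is interior, $\|w_0-w^*\|<\varepsilon$ and $\|G_0-H\|_M<\delta/2$, then Algorithm IP is well defined and*

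$$
\|w_{k+1}-w^*\|\le\nu\|w_k-w^*\|\qquad(k\ge0).
$$

*In particular, $w_k\to w^*$.*

*Proof.* Put

$$
\lambda=\frac{\beta_1+\beta_2}{1-\nu},\qquad V_k=\|G_k-H\|_M+\lambda\|d_k\|.
$$

For $w_k\in U$, (3.2) gives $q_k=O(\|G_k-H\|_M+\|d_k\|+\|d_k\|^\tau)$. Since $1-\hat\gamma<\nu$, we can choose $\delta\in(0,1]$ so small that $V_k<\delta$ implies

$$
w_k\in U,\qquad q_k<1,\qquad\frac{1-\hat\gamma+q_k}{1-q_k}\le\nu.
$$

Suppose that $V_k<\delta$. By Lemma 3, $J_k$ is nonsingular and $\|d_{k+1}\|\le\nu\|d_k\|$. Hence $\psi_k=\|d_k\|$. As $\|G_k-H\|_M\le1$, condition (5.1) yields

$$
V_{k+1}\le\|G_k-H\|_M+(\beta_1+\beta_2)\|d_k\|+\lambda\nu\|d_k\|=V_k<\delta.
$$

With $\varepsilon=\delta/(2\lambda)$ we have $V_0<\delta$, and induction completes the proof. □

The last theorem contains Theorem 3 of [9], where the sequence is assumed to converge linearly. As in the theorem of Dennis and Moré [3] for nonlinear equations, convergence is enough. The comparison of $\|p_k\|$ with $\|d_k\|$ in the proof is theirs.

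**Theorem 3.** *Assume* (A1)–(A4). *Let $\{w_k\}$ be a sequence generated by Algorithm IP that converges to $w^*$, and suppose that*

$$
\mu_k,\ \sigma_k,\ \rho_k=o(\|r_0(w_k)\|),\qquad\gamma_k\to1.
$$

*Then $w_{k+1}\ne w_k$ for all large $k$, and the following statements are equivalent.*

(a) $\|(G_k-H)(x_{k+1}-x_k)\|\,/\,\|w_{k+1}-w_k\|\to0$.

(b) $\|(J_k-K)(w_{k+1}-w_k)\|\,/\,\|w_{k+1}-w_k\|\to0$.

(c) $\|r_0(w_{k+1})\|\,/\,\|w_{k+1}-w_k\|\to0$.

(d) $\|w_{k+1}-w^*\|\,/\,\|w_k-w^*\|\to0$, *that is, the convergence is q-superlinear.*

*Proof.* We have $w_k\in U$ for large $k$, and $t_k\to0$ by (3.2). Thus (3.4) gives

$$
d_{k+1}+K^{-1}E_kp_k=o\bigl(\|d_k\|+\|d_{k+1}\|\bigr). \tag{5.2}
$$

If $p_k=0$, then $d_{k+1}=d_k\ne0$, which contradicts (5.2) for large $k$. Note that (a) says $E_kp_k=o(\|p_k\|)$. Moreover, $p_k=d_{k+1}-d_k$ shows that $\|p_k\|\le\|d_k\|+\|d_{k+1}\|$, and that (d) implies $\|p_k\|/\|d_k\|\to1$.

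(a) ⇔ (b): By (3.6), $(J_k-K)p_k=E_kp_k+o(\|p_k\|)$.

(a) or (c) ⇒ (d): We have $d_{k+1}=o(\|d_k\|+\|d_{k+1}\|)$, by (5.2) in case (a) and by (3.2) in case (c). Hence $d_{k+1}=o(\|d_k\|)$.

(d) ⇒ (a) and (c): By (5.2) and (3.2), both $E_kp_k$ and $r_0(w_{k+1})$ are $o(\|d_k\|)$, and therefore $o(\|p_k\|)$. □

In particular, a sequence given by Theorem 2 with $\gamma_k\to1$ converges q-superlinearly if and only if (a) holds.

## §6. Concluding remarks

Under (A1)–(A4) and the parameter conditions of [9], we have obtained the three theorems of that paper from the single estimate (3.4). The step size rule enters this estimate only through Lemma 2. We have treated the rule (2.3), for which the theorems of [9] are stated, and not the two variants mentioned in its last section.

The use of the actual displacement in Lemma 2 has a further benefit. The proof of Theorem 3 in [9] uses the step size estimate of Lemma 4 there, which is derived for $G_k$ close to $H$. Such closeness is not a hypothesis of that theorem. Since (3.3) holds for every $G_k$, the proof given here requires neither closeness nor boundedness of these matrices.

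## References

[1] P. Armand and J. Benoist, A local convergence property of primal-dual methods for nonlinear programming, *Mathematical Programming*, **115** (2008), 199–222.

[2] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications*, **12** (1973), 223–245.

[3] J.E. Dennis, Jr. and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation*, **28** (1974), 549–560.

[4] A.S. El-Bakry, R.A. Tapia, T. Tsuchiya and Y. Zhang, On the formulation and theory of the Newton interior-point method for nonlinear programming, *Journal of Optimization Theory and Applications*, **89** (1996), 507–541.

[5] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, SIAM, Philadelphia, 1990 (first published in 1968).

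[6] A. Forsgren and P.E. Gill, Primal-dual interior methods for nonconvex nonlinear programming, *SIAM Journal on Optimization*, **8** (1998), 1132–1152.

[7] Z. Lai and A. Yoshise, Riemannian interior point methods for constrained optimization on manifolds, arXiv:2203.09762 (revised 2024).

[8] H.J. Martinez, Z. Parada and R.A. Tapia, On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming, *Boletín de la Sociedad Matemática Mexicana*, **1** (1995), 137–148.

[9] H. Yabe and H. Yamashita, Local convergence properties of primal-dual interior point methods based on the shifted barrier KKT conditions for nonlinear optimization, *SUT Journal of Mathematics*, **39** (2003), 85–104.

[10] H. Yamashita and H. Yabe, Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization, *Mathematical Programming*, **75** (1996), 377–397.
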